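\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,noend,noline,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{No Regrets: Faster Sublinear Algorithms for Dense $r$-CSPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a faster algorithm for constructing an assignment whose expected value is within $\eps n^r$ of the optimum, for a constraint satisfaction problem with $n$ variables, arity $r$ and alphabet size $k$. The input is a symmetric array of payoffs in $[0,1]$. In expectation the algorithm reads $O(nkr/\eps^2)+k^r\poly(k,r,1/\eps)$ entries and takes time $O(nkr^2/\eps^2)+2^{O(r^2\log^2k/\eps^2)}$, where all hidden constants are absolute. The best previous running time, due to Yaroslavtsev (with a published correction to its exponent), is $O(nk^4/\eps^2)+2^{O(\log^2k/\eps^2)}$ for fixed $r$. For $\eps$ below an absolute constant and $n$ large enough, our number of queries is optimal up to a constant factor in all four parameters. Under the randomized Gap Exponential Time Hypothesis the exponent is optimal too.

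For \textsc{Max-$k$-Cut} and for maximizing agreements in $k$-\textsc{Correlation Clustering} we remove the dependence on $k$ altogether. We obtain expected error $\eps n^2$ in time $O(n/\eps^2)+2^{O(1/\eps^2)}$ for every $k$.
\end{abstract}

\section{Introduction}

A dense instance of a constraint satisfaction problem of arity $r$ (an $r$-CSP) has about $n^r$ constraints, yet a nearly optimal assignment can be found after looking at very few of them. Goldreich, Goldwasser and Ron~\cite{GGR98} showed this for graph partitioning. Yaroslavtsev~\cite{Y14} gave an algorithm for all $r$-CSPs. Its running time is a term linear in $n$ plus an exponential term that does not depend on $n$.

For \textsc{Max-Cut} the linear term of~\cite{Y14} is $O(n/\eps^2)$, and that paper gives a matching lower bound. For an alphabet of size $k$ the term grows by a factor of $k^4$, even for clustering into $k$ parts, and the arity is treated as a constant. In this paper we determine how the number of queries and, conditionally, the exponent depend on $k$ and $r$.

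We use the input model of~\cite{Y14}. Let $V=[n]$ and $k,r\ge2$. A \emph{literal} is a pair $(u,a)\in V\times[k]$. An instance is an array $A$ with entries in $[0,1]$, indexed by $r$-tuples of literals and invariant under reordering a tuple. A query returns one entry. We call the $k^r$ entries that belong to one tuple of variables a \emph{constraint}. For an assignment $x\in[k]^V$ let
\[
\val(x)=\frac1{n^r}\sum_{u_1,\dots,u_r\in V}A\big((u_1,x_{u_1}),\dots,(u_r,x_{u_r})\big),\qquad \OPT=\max_x\val(x).
\]
An algorithm has \emph{error $\eps$} if on every instance its output satisfies $\E[\val(x)]\ge\OPT-\eps$. Before normalization this is an additive error of $\eps n^r$. By Markov's inequality, such an output is within $3\eps$ of $\OPT$ with probability at least $2/3$. Running times and numbers of queries are also expectations over the coins of the algorithm.

\subsection{Previous work}

Table~\ref{table:results} lists the known running times for constructing a solution. We group the earlier work by method.

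\paragraph{Exhaustive sampling.}
Fernandez de la Vega~\cite{V96} and Arora, Karger and Karpinski~\cite{AKK99} introduced the idea of trying every labeling of a small random sample and extending each one to the whole instance. Comparing the extensions on a second sample makes the exponential cost additive~\cite{GGR98,MS08}. The algorithm of~\cite{Y14} is the greedy algorithm of Mathieu and Schudy~\cite{MS08}, with every greedy choice made from sampled constraints. Approximation schemes for \textsc{Correlation Clustering} with time linear in $n$ appear in~\cite{GG06,BGK13}.

The exponential term is printed in~\cite{Y14} as $2^{O(\log k/\eps^2)}$. Manurangsi and Raghavendra~\cite[footnote~2]{MR17}, citing its author, record that the correct bound is $2^{O(\log^2k/\eps^2)}$ for fixed $r$. The printed bound would be polynomial in $k$ for fixed $\eps$, which the Exponential Time Hypothesis (ETH) rules out~\cite{AIM14}. For general CSPs we therefore compare with the corrected bound. For clustering we improve on the printed bound as well.

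\paragraph{Subsampling.}
A random induced subinstance estimates the \emph{value} $\OPT$~\cite{AVKK03,BHHS11}. For fixed $k$ and $r$ the optimal sample size is now known to be $\Theta(1/\eps^2)$~\cite{BW26}; see also~\cite{BK26,H26}. For growing parameters, $\tilde O(r^{12}\log^2k/\eps^6)$ variables suffice~\cite{BCCFM26}. These results do not determine the cost of labeling all $n$ variables.

\paragraph{Hierarchies and hardness.}
Rounding the Sherali--Adams hierarchy gives approximation schemes for all $k$ and $r$~\cite{YZ14,MR17}. The bound on total correlation in~\cite{MR17}, combined with Pinsker's inequality, shows that $O(r^2\log k/\eps^2)$ levels suffice. The number of levels appears in the exponent of $n$. For $r=2$, Aaronson, Impagliazzo and Moshkovitz~\cite{AIM14} showed under ETH that a nearly quadratic dependence of the exponent on $\log k$ is necessary. Golowich~\cite{G26} showed the same for the dependence on $1/\eps$.

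\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}
\hline
\multicolumn{3}{|c|}{\bf General $r$-CSPs}\\ \hline
\cite{YZ14} & $n^{2^{O(r)}\log k/\eps^2}$ & \\
\cite{MR17} & $(nk)^{O(r^2\log k/\eps^2)}$ & \\
\cite{MS08} & $O(n^r)+2^{O(1/\eps^2)}$ & fixed $k$ and $r$\\
\cite{Y14}, as corrected & $O(nk^4/\eps^2)+2^{O(\log^2k/\eps^2)}$ & fixed $r$\\
Theorem~\ref{thm:rcsp} & $O(nkr^2/\eps^2)+2^{O(r^2\log^2k/\eps^2)}$ & all $k$ and $r$\\ \hline
\multicolumn{3}{|c|}{\bf \textsc{Max-$k$-Cut} and $k$-\textsc{Correlation Clustering}}\\ \hline
\cite{GGR98} & $O(n\log(k/\eps)/\eps^2)+2^{O(\log^2(k/\eps)/\eps^3)}$ & \textsc{Max-$k$-Cut}\\
\cite{GG06} & $n\,k^{O(\log(k/\eps)/\eps^3)}$ & clustering\\
\cite{BGK13} & $n\,\poly(1/\eps)+2^{\poly(1/\eps)}$ & clustering, $k=n$\\
\cite{Y14}, as printed & $O(nk^4/\eps^2)+k^{O(1/\eps^2)}$ & both\\
Theorem~\ref{thm:cc} & $O(n/\eps^2)+2^{O(1/\eps^2)}$ & both, all $k$\\ \hline
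\end{tabular}
\caption{Time to construct a solution with additive error $\eps n^r$.}
\label{table:results}
\end{table}

\subsection{Related work in online learning}

Our algorithms run one online learner for each variable. We use standard tools: regularized leaders, the Hedge algorithm~\cite{FS97}, and a variant of the minimax bandit algorithm of Audibert and Bubeck~\cite{AB09}. The variant is arranged so that a round takes constant time. Sato and Ito~\cite{SI25} obtained constant time per round for EXP3, whose regret would cost us an extra factor of $\log k$. Boosting arguments have been applied to dense structures before, for example to prove weak regularity lemmas~\cite{TTV09}.

The idea closest to ours is the comparison lemma of Bei and Wu~\cite{BW26}. They also write the difference between two values of a multilinear objective exactly as an inner product, as we do in Lemma~\ref{lem:identity}. They apply this at a maximizer of an auxiliary polynomial, in order to bound the bias of a subsample. We use the identity as a source of feedback for learners.

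\subsection{Our results and techniques}

We begin with clustering, where the method is simplest. The input is a symmetric matrix $M\in[-1,1]^{V\times V}$ with zero diagonal, and the goal is to maximize
\begin{equation}\label{eq:cc}
f(x)=\frac1{n^2}\sum_{u,v}M_{uv}\mathbf 1[x_u=x_v]\qquad\text{over }x\in[k]^V.
\end{equation}
If $M$ holds the signs of a \textsc{Correlation Clustering} instance, then $n^2f/2$ is the number of agreements up to an additive constant. If $-M$ is an adjacency matrix, the same holds for the size of the $k$-cut.

\begin{theorem}\label{thm:cc}
For every $k$, including $k=n$, problem~\eqref{eq:cc} can be solved with error $\eps$ in time $O(n/\eps^2)+2^{O(1/\eps^2)}$, given query access to $M$. The hidden constants are absolute.
\end{theorem}

Thus the running time of~\cite{Y14} for two parts holds for any number of parts. Our main result concerns arbitrary constraints.

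\begin{theorem}\label{thm:rcsp}
There is an algorithm with error $\eps$ for $r$-CSPs over an alphabet of size $k$ that makes
\[
O\Big(\frac{nkr}{\eps^2}\Big)+k^r\poly(k,r,1/\eps)\ \text{ queries and runs in time }\ O\Big(\frac{nkr^2}{\eps^2}\Big)+2^{O(r^2\log^2k/\eps^2)}.
\]
The hidden constants and the degree of the polynomial are absolute.
\end{theorem}

For fixed $r$ this replaces the factor $k^4$ of~\cite{Y14} by $k$. When $k$ and $r$ are both constant the two bounds agree. The extra factor of $r$ in the time is the cost of writing down the $r$ arguments of a query. We prove the following lower bounds in Appendix~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $\eps\le1/64$ and $n\ge\max\{r^2,\,8\ln k/\eps^2\}$. Every algorithm with error $\eps$ makes $\Omega(nkr/\eps^2+k^r)$ queries on some instance with entries in $\{0,1\}$.
\item[(b)] Assume randomized Gap-ETH. There are absolute constants $c,\eps_0>0$ such that no algorithm achieves error $\eps$ in time $\poly(n,k,r,1/\eps)\cdot2^{c\,r^2\log^2k/\eps^2}$ for all $k,r$ and $\eps\le\eps_0$. This remains true if any two of these three parameters are fixed.
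\end{enumerate}
\end{theorem}

For $\eps\le1/64$ and $n\ge k^r\poly(k,r,1/\eps)$ the query complexity is therefore $\Theta(nkr/\eps^2)$. The purpose of part~(b), in view of~\cite{AIM14,G26}, is to show that the factor $r^2$ in the exponent is necessary.

Our algorithms do not place variables greedily. Instead, every variable keeps a distribution over labels and updates it by a rule with low regret. Feeding the learners the gradient of the objective would not lead to a global optimum. We feed them payoffs of hybrid tuples, in which some variables follow the learners and the others follow a reference solution. The average regret against the reference is then \emph{equal} to the gap in value between the reference and the learners. Moreover, one round of feedback needs the reference on only $r-1$ random variables.

We use this twice. In the first stage the reference is an optimal assignment, and we guess its labels on the sampled variables. The feedback ranges over $[0,r]$, but we show that its variance is at most $r$ (Lemma~\ref{lem:variance}). As a result $O(r\log k/\eps^2)$ rounds suffice, which gives the exponent of Theorem~\ref{thm:rcsp}. This stage produces an implicit solution that is too expensive to evaluate at every variable.

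In the second stage the implicit solution is the reference, and each learner sees only the payoff of the label it played. A bandit algorithm needs $O(kr^2/\eps^2)$ such observations per variable. A single query serves all the learners that occur in it. With a suitable distribution on the number of learners per query, this saves a factor of $r$.

For clustering, the first stage alone is fast enough. The remaining obstacle is that a guessed label costs $\log k$ bits. We reduce this to $O(1)$ bits on average by erasing most labels from small clusters, and we choose a learning rule that tolerates the added noise.

\section{Correlation clustering}\label{sec:cc}

In Sections~\ref{sec:cc} and~\ref{sec:main} we assume that $1/\eps\ge2$ is an integer and prove error $O(\eps)$. Rescaling $\eps$ then gives the theorems. We describe the algorithms with exact arithmetic and treat finite precision in Appendix~\ref{app:impl}.

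A \emph{fractional assignment} $p$ gives a distribution $p_u$ on $[k]$ for each $u\in V$. We identify an assignment $x$ with the fractional assignment $(e_{x_u})_u$, where $e_1,\dots,e_k$ are the unit vectors. To \emph{round} $p$ is to draw all labels $x_u\sim p_u$ independently. We write $\E_u$ for the average over $u\in V$. Extend~\eqref{eq:cc} by $f(p)=\E_{u,v}M_{uv}\ip{p_u}{p_v}$. Since $M$ has zero diagonal, $f(p)$ is the expected value of the rounding of $p$.

The following standard lemma lets us choose among candidate solutions.

\begin{lemma}\label{lem:select}
Let $\mathcal C$ be a set of size $K\ge2$. Let $\omega$ be a random object, let $h(p,\omega)\in[-1,1]$ for $p\in\mathcal C$, and let $H(p)=\E h(p,\omega)$. Suppose $\hat p$ maximizes the average $\hat H(p)$ of $h(p,\cdot)$ over $m=\lceil2\ln K/\eps^2\rceil$ independent copies of $\omega$. Then $\E H(\hat p)\ge\max_pH(p)-\eps$.
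\end{lemma}
\begin{proof}
By Hoeffding's lemma and the maximal inequality for subgaussian variables, $\E\max_p(\hat H(p)-H(p))\le\sqrt{2\ln K/m}\le\eps$. Also $\E\hat H(\hat p)\ge\max_p\E\hat H(p)=\max_pH(p)$.
\end{proof}

For $\theta\in\mathbb R^k$ let $P(\theta)$ be the distribution with coordinates $(\theta_a-\lambda)_+^2$, where $\lambda$ is the unique number that makes them sum to one. Put $T=1/\eps^2$, $w_c=\lceil c^{1/4}\rceil$ and $e_0=0$. The symbol $0$ stands for an erased label. The set of guesses is
\[
\Sigma=\Big\{\sigma\in\{0,1,\dots,k\}^T:\ \prod_{t=1}^T(1+\sigma_t)\le2^{12T}\Big\}.
\]

\begin{algorithm}[ht]
\caption{Clustering from partly erased guesses.}\label{alg:cc}
\DontPrintSemicolon
Replace $k$ by $\min\{k,1/\eps\}$. Draw $s_1,\dots,s_T\in V$ independently and uniformly\;
\For{each $\sigma\in\Sigma$}{
\For{$t=1,\dots,T$}{
Define $p^t_u=P\big(\eps\sum_{i<t}g^i_u\big)$ for $u\in V$, and add $p^t$ to the list $\mathcal C$\;
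Draw $b_t\sim p^t_{s_t}$, and define $g^t_u=M_{us_t}(w_{\sigma_t}e_{\sigma_t}+e_{b_t})$ for $u\in V$\;}}
Select $\hat p\in\mathcal C$ by Lemma~\ref{lem:select}, with $\omega=(u,v)$ uniform in $V^2$ and $h(p,\omega)=M_{uv}\ip{p_u}{p_v}$\;
Output a rounding of $\hat p$\;
\end{algorithm}

A candidate in Algorithm~\ref{alg:cc} is stored implicitly, as the triple $(\sigma,b,t)$. We compute $p^t_u$ only for the vertices $u$ where it is needed. We first bound the regret of the rule $P$.

\begin{lemma}\label{lem:cubic}
Let $g^1,\dots,g^T\in\mathbb R^k$ and $p^t=P(\eps\sum_{i<t}g^i)$. For every $c\in[k]$,
\[
\sum_t\big(g^t(c)-\ip{p^t}{g^t}\big)\le\frac2{3\eps}+\sum_t\sum_a\Big(\eps\sqrt{p^t(a)}\,g^t(a)^2+\frac{\eps^2}3|g^t(a)|^3\Big).
\]
\end{lemma}
\begin{proof}
Let $\psi(\theta)=\min_\lambda\{\lambda+\frac13\sum_a(\theta_a-\lambda)_+^3\}$. The minimizer is the $\lambda$ in the definition of $P(\theta)$. Taking $\lambda=0$ gives $\psi(0)\le0$. Since $y_+^3/3\ge y-2/3$, we have $\psi(\theta)\ge\theta_c-2/3$.

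The second derivative of $y_+^3/3$ is $2y_+$, which is $2$-Lipschitz. Use the minimizer for $\theta$ at the point $\theta+\delta$ and apply Taylor's theorem. With $p=P(\theta)$ this gives
\[
\psi(\theta+\delta)\le\psi(\theta)+\ip p\delta+\sum_a\Big(\sqrt{p(a)}\,\delta_a^2+\frac{|\delta_a|^3}3\Big).
\]
Sum this over $t$ with $\delta=\eps g^t$ and divide by $\eps$.
\end{proof}

Let $x^*$ be optimal for the reduced value of $k$. Number its clusters in order of decreasing size. The fraction $\mu_c$ of vertices in cluster $c$ is then at most $1/c$. Define a random guess $\sigma^*$ as follows. Independently for each $t$, if $x^*_{s_t}=c$ then let $\sigma^*_t=c$ with probability $1/w_c$, and let $\sigma^*_t=0$ otherwise. Thus $\Pr[\sigma^*_t=c]=\mu_c/w_c$ for $c\ge1$.

\begin{lemma}\label{lem:code}
$|\Sigma|=2^{O(T)}$ and $\Pr[\sigma^*\notin\Sigma]\le2^{-T}$.
\end{lemma}
\begin{proof}
We have $|\Sigma|\le2^{24T}\sum_\sigma\prod_t(1+\sigma_t)^{-2}\le2^{24T}(\pi^2/6)^T$. Next,
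\[
\E(1+\sigma_t^*)^{1/4}\le1+\sum_c\mu_c\frac{(1+c)^{1/4}}{w_c}\le1+2^{1/4}\le4.
\]
By independence and Markov's inequality, $\prod_t(1+\sigma^*_t)^{1/4}$ exceeds $8^T$ with probability at most $2^{-T}$.
\end{proof}

\begin{lemma}\label{lem:cc-key}
Run the inner loop of Algorithm~\ref{alg:cc} on $\sigma^*$, whether or not $\sigma^*\in\Sigma$. Then $\frac1T\sum_t\E[f(x^*)-f(p^t)]\le17\eps$.
\end{lemma}
\begin{proof}
Condition on $(s_i,\sigma^*_i,b_i)_{i<t}$, which determines $p^t$. The expectation of $g^t_u$ is $\E_sM_{us}(e_{x^*_s}+p^t_s)$. Since $M$ is symmetric, the cross terms cancel in the following expression:
\begin{equation}\label{eq:cc-id}
\E\,\E_u\ip{g^t_u}{e_{x^*_u}-p^t_u}=\E_{u,s}M_{us}\ip{e_{x^*_s}+p^t_s}{e_{x^*_u}-p^t_u}=f(x^*)-f(p^t).
\end{equation}
Fix $u$. By Cauchy--Schwarz and $\mu_cw_c\le2c^{-3/4}$,
\[
\E\sum_a\sqrt{p^t_u(a)}\,g^t_u(a)^2\le2\sum_c\sqrt{p^t_u(c)}\,\mu_cw_c+2\le4\Big(\sum_{c\ge1}c^{-3/2}\Big)^{1/2}+2\le9 .
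\]
Since $k\le1/\eps$, we also have
\[
\E\sum_a|g^t_u(a)|^3\le\E(w_{\sigma^*_t}+1)^3\le4\Big(\sum_c\mu_cw_c^2+1\Big)\le20\sqrt k\le20/\eps .
\]
Apply Lemma~\ref{lem:cubic} to each $u$ with $c=x^*_u$, and average. By~\eqref{eq:cc-id}, the quantity in the statement is at most $\frac2{3\eps T}+9\eps+\frac{20}3\eps\le17\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cc}]
Reducing $k$ costs at most $2\eps$, by a folklore argument (see~\cite{BGK13}). In an optimal clustering, keep merging two clusters of size at most $\eps n$ while this is possible. At most $1/\eps$ clusters remain. Every affected pair lies in a cluster of size at most $2\eps n$, so at most $2\eps n^2$ ordered pairs are affected.

Each gap $f(x^*)-f(p)$ lies in $[0,2]$. By Lemmas~\ref{lem:code} and~\ref{lem:cc-key}, the smallest gap in $\mathcal C$ has expectation at most $17\eps+2\cdot2^{-T}\le19\eps$. Selection loses at most $\eps$ and rounding loses nothing. The total error is at most $22\eps$.

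The set $\Sigma$ can be listed by depth-first search. Selection uses $\poly(1/\eps)$ pairs. So all steps before the last take time $2^{O(T)}$. In the last step each vertex reads $T$ entries of $M$, adds up at most $T$ vectors with two nonzero coordinates, and evaluates $P$ once. This takes time $O(T+k\log(1/\eps))=O(1/\eps^2)$ per vertex.
\end{proof}

\section{Fast algorithm for $r$-CSPs}\label{sec:main}

A \emph{random literal from $p$} is a pair $(u,a)$ with $u$ uniform and $a\sim p_u$. Let $F(p)$ be the expectation of $A$ on $r$ independent random literals from $p$. For an assignment $x$ we have $F(x)=\val(x)$. If $x$ is a rounding of $p$, then
\begin{equation}\label{eq:round}
\E[\val(x)]\ge F(p)-\tbinom r2/n,
\end{equation}
because the two expectations differ only on tuples with a repeated variable.

The next lemma generalizes~\eqref{eq:cc-id}; compare~\cite{BW26}. For fractional assignments $p$ and $y$, let $G_{j,u}(a)$ be the expectation of $A$ on the literal $(u,a)$, together with $j-1$ random literals from $p$ and $r-j$ random literals from $y$, all independent. Put $G^{p,y}_u=\sum_{j=1}^rG_{j,u}$.

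\begin{lemma}\label{lem:identity}
$F(y)-F(p)=\E_u\ip{G^{p,y}_u}{y_u-p_u}$.
\end{lemma}
\begin{proof}
Let $F_j$ be the expectation of $A$ on $j$ random literals from $p$ and $r-j$ from $y$. By the symmetry of $A$, $\E_u\ip{G_{j,u}}{y_u-p_u}=F_{j-1}-F_j$. The sum over $j$ is $F_0-F_r=F(y)-F(p)$.
\end{proof}

\subsection{Finding an implicit solution}

In this subsection $\eta=\eps/r$ and $T=\lceil r\ln k/\eps^2\rceil$. For $s\in V^{r-1}$, $\sigma\in[k]^{r-1}$ and $j\in[r]$ define
\[
g_{j,u}(a;p,s,\sigma)=\E\,A\big((u,a),(s_1,a_1),\dots,(s_{j-1},a_{j-1}),(s_j,\sigma_j),\dots,(s_{r-1},\sigma_{r-1})\big).
\]
The expectation is over independent labels $a_i\sim p_{s_i}$ only. It can be computed exactly from the constraint on $(u,s)$.

\begin{algorithm}[ht]
\caption{Finding an implicit solution.}\label{alg:seed}
\DontPrintSemicolon
Draw $s^1,\dots,s^T\in V^{r-1}$ independently and uniformly\;
\For{each $(\sigma^1,\dots,\sigma^T)\in([k]^{r-1})^T$}{
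\For{$t=1,\dots,T$}{
Define $p^t_u(a)\propto\exp\big(\eta\sum_{i<t}g^i_u(a)\big)$ for $u\in V$, and add $p^t$ to the list $\mathcal C$\;
Define $g^t_u(a)=\sum_{j=1}^rg_{j,u}(a;p^t,s^t,\sigma^t)$ for $u\in V$\;}}
Select $y\in\mathcal C$ by Lemma~\ref{lem:select}, with $\omega$ uniform in $V^r$ and $h(p,\omega)=\E_{a_i\sim p_{\omega_i}}A((\omega_1,a_1),\dots,(\omega_r,a_r))$\;
\end{algorithm}

As before, the candidates of Algorithm~\ref{alg:seed} are evaluated only where needed.

\begin{proposition}\label{prop:seed}
Algorithm~\ref{alg:seed} runs in time $2^{O(r^2\log^2k/\eps^2)}$, makes $k^r\poly(k,r,1/\eps)$ queries, and satisfies $\E F(y)\ge\OPT-3\eps$. Afterwards $y_u$ can be computed for any $u$ in time $k^r\poly(k,r,1/\eps)$.
\end{proposition}

The main step is a variance bound. We write $\Var_q(g)$ for the variance of $g(a)$ when $a\sim q$.

\begin{lemma}\label{lem:variance}
Fix $p$ and an assignment $x$. Let $u,s_1,\dots,s_{r-1}$ be independent and uniform, let $\sigma_i=x_{s_i}$, and let $g_u=\sum_jg_{j,u}(\cdot\,;p,s,\sigma)$. Then $\E\,\Var_{p_u}(g_u)\le r$.
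\end{lemma}
\begin{proof}
Fix $j$, put $s_0=u$, and let $\bar s=(s_0,\dots,s_{r-1})$. Draw $a_i\sim p_{s_i}$ independently for $0\le i<j$, and define
\[
Z=A\big((s_0,a_0),\dots,(s_{j-1},a_{j-1}),(s_j,\sigma_j),\dots,(s_{r-1},\sigma_{r-1})\big),\qquad Z_i=\E[Z\mid\bar s,a_i]-\E[Z\mid\bar s].
\]
Given $\bar s$, the variables $Z_0,\dots,Z_{j-1}$ are the projections of $Z-\E[Z\mid\bar s]$ onto mutually orthogonal subspaces. By Bessel's inequality and $Z\in[0,1]$, we get $\sum_i\E Z_i^2\le1/4$.

The literals $(s_i,a_i)$ with $i<j$ are independent and identically distributed, and $A$ is symmetric. So the $j$ terms of this sum are equal, and $\E\,\Var_{p_u}(g_{j,u})=\E Z_0^2\le1/(4j)$. The triangle inequality in $L_2$ now gives
\[
\big(\E\,\Var_{p_u}(g_u)\big)^{1/2}\le\sum_{j=1}^r\frac1{2\sqrt j}\le\sqrt r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seed}]
Let $x^*$ be optimal. Consider the iteration in which each $\sigma^t$ is the restriction of $x^*$ to $s^t$. There $p^t$ depends only on $s^1,\dots,s^{t-1}$. Given these, the expectation of $g^t_u$ is $G_u^{p^t,x^*}$.

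We have $0\le\eta g^t_u(a)\le1$, and $e^z\le1+z+z^2$ for $z\le1$. Therefore
\[
\ln\sum_ap^t_u(a)e^{\eta g^t_u(a)}\le\eta\ip{p^t_u}{g^t_u}+\eta^2\Var_{p^t_u}(g^t_u).
\]
Summed over $t$, the left side equals $\ln\big(\frac1k\sum_a\exp(\eta\sum_tg^t_u(a))\big)$. This is at least $\eta\sum_tg^t_u(x^*_u)-\ln k$. Hence
\begin{equation}\label{eq:hedge}
\sum_t\ip{g^t_u}{e_{x^*_u}-p^t_u}\le\frac{\ln k}\eta+\eta\sum_t\Var_{p^t_u}(g^t_u).
\end{equation}
Average over $u$, take expectations, and apply Lemmas~\ref{lem:identity} and~\ref{lem:variance}:
\[
\frac1T\sum_t\E[\OPT-F(p^t)]\le\frac{\ln k}{\eta T}+\eta r\le2\eps .
\]
So the best candidate has expected value at least $\OPT-2\eps$, and selection loses at most $\eps$ more.

There are $Tk^{(r-1)T}=2^{O(r^2\log^2k/\eps^2)}$ candidates, so selection uses $\poly(k,r,1/\eps)$ tuples. Let $U$ consist of the variables in these tuples and in $s^1,\dots,s^T$. For each guess we compute $p^t_u$ for all $u\in U$, in order of increasing $t$. We need only the constraints on the selection tuples and on $(u,s^t)$ for $u\in U$ and $t\le T$. These do not depend on the guess, so we read them once.

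Finally, store the selected guess and its distributions at the variables of $s^1,\dots,s^T$. Any $y_u$ can then be computed from the $T$ constraints on $(u,s^1),\dots,(u,s^T)$.
\end{proof}

\subsection{Labeling all variables}

Each variable now runs the following \emph{learner}. It keeps positive weights $v_1,\dots,v_k$, all equal to a number $\nu$ at the start. Let $\Phi=\sum_av_a$ and $W=\sum_av_a^2$. A round has three steps.
\begin{enumerate}
\item Play a label $a$ with probability $p(a)=v_a^2/W$, and receive a loss $L\ge0$.
\item Put $D=L/(1+LW/v_a)$ and decrease $v_a$ by $DW$. Denote the new weights and sums by $v',\Phi',W'$.
\item Using fresh randomness, draw $b$ with probability $v'_b/\Phi'$. Multiply $v'_b$ by $1+D\Phi'$.
\end{enumerate}
The probabilities have the inverse-square form used in~\cite{AB09}. Step~3 replaces the normalization step of that algorithm, so that a round changes at most two weights.

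\begin{lemma}\label{lem:bandit}
Let $p^t$ be the distribution played in round $t$. Suppose that, given the past and the label $a$ played in round $t$, the loss has mean $\ell^t(a)$ and second moment at most $B$. Then for every fixed $c\in[k]$,
\[
\E\sum_{t=1}^T\big(\ip{p^t}{\ell^t}-\ell^t(c)\big)\le\frac1\nu+2BTk\nu .
\]
\end{lemma}
\begin{proof}
Consider one round, and write $v'',\Phi''$ for the values after Step~3. Step~2 gives $v'_a=v_a^2/(v_a+LW)>0$. Equivalently, $1/v'_a=1/v_a+L/p(a)$. Averaging over $b$,
\[
\E_b\Phi''=\Phi'+DW'=\Phi-DW+DW'\le\Phi .
\]
So $\E\Phi\le k\nu$ in every round.

We track $1/v_c$. Step~2 increases it by $\ell^t(c)$ in expectation. On average over $b$, Step~3 decreases it by
\[
\frac{v'_c}{\Phi'}\cdot\frac1{v'_c}\cdot\frac{D\Phi'}{1+D\Phi'}=\frac L{1+L(W/v_a+\Phi')}\ge L-L^2\Big(\frac W{v_a}+\Phi\Big).
\]
Since $\sum_ap(a)W/v_a=\Phi$, the right side has expectation at least $\ip{p^t}{\ell^t}-2B\Phi$ given the past. Altogether
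\[
\E\big[1/v''_c-1/v_c\big]\le\E\big[\ell^t(c)-\ip{p^t}{\ell^t}\big]+2Bk\nu .
\]
Sum over the rounds, and use that $1/v_c$ starts at $1/\nu$ and stays positive.
\end{proof}

From now on $T=8kr^2/\eps^2$ and $\nu=1/(\eps T)$. Let $\pi_j=\lceil\sqrt j\rceil/\sum_{i=1}^r\lceil\sqrt i\rceil$ for $j\in[r]$. The denominator lies between $\frac23r^{3/2}$ and $2r^{3/2}$, and $\sum_{j\le r}j^{-1/2}\le2\sqrt r$. Hence
\begin{equation}\label{eq:pi}
\sum_j\frac1{\pi_j}\le4r^2,\qquad\sum_j\frac{\pi_j}j\le\frac6r .
\end{equation}
The first sum controls the regret in Algorithm~\ref{alg:extend}, and the second controls the number of queries.

\begin{algorithm}[ht]
\caption{Labeling all variables, given an implicit solution $y$.}\label{alg:extend}
\DontPrintSemicolon
Start a learner for each $u\in V$. Draw $\tau\in[T]$ uniformly\;
\For{$t=1,\dots,T$}{
Each learner $u$ plays a label $a^t_u$\;
Draw $j\sim\pi$ and $r-j$ independent random literals from $y$\;
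Put $V$ in uniformly random order and cut it into $\lceil n/j\rceil$ consecutive groups of size $j$. If the last group is short, pad it with the first variables of the order\;
\For{each group}{
Query $A$ on the $j$ literals $(u,a^t_u)$ of the group and the $r-j$ literals from $y$. Let $\alpha$ be the answer\;
Give the loss $(1-\alpha)/\pi_j$ to every member of the group other than the padding\;}}
Output the assignment $a^\tau$\;
\end{algorithm}

\begin{proposition}\label{prop:extend}
Let $n\ge r^3/\eps$ and fix $y$. The output of Algorithm~\ref{alg:extend} has expected value at least $F(y)-3\eps$. The algorithm evaluates $y$ at most $rT$ times and makes $O(nkr/\eps^2)$ further queries.
\end{proposition}
\begin{proof}
By~\eqref{eq:pi}, a round makes $\sum_j\pi_j\lceil n/j\rceil\le7n/r$ queries in expectation. This gives the bound on queries.

Let $p^t$ be the fractional assignment played in round $t$. Condition on the earlier rounds and on $a^t_u=a$. Learner $u$ receives exactly one loss, and its second moment is at most $\sum_j1/\pi_j\le4r^2$. Let $\ell^t_u(a)$ be its mean.

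Given $j$, the other members of the group of $u$ are $j-1$ uniformly random distinct variables other than $u$. Their labels are drawn independently from $p^t$. Up to order, this is within total variation distance $\binom j2/n$ of $j-1$ independent random literals from $p^t$. The factor $1/\pi_j$ cancels the probability of choosing $j$, so
\[
\big|\ell^t_u(a)-\big(r-G^{p^t,y}_u(a)\big)\big|\le\sum_{j=1}^r\binom j2\frac1n\le\frac{r^3}{6n}\le\frac\eps6 .
\]
By Lemma~\ref{lem:identity},
\[
F(y)-F(p^t)\le\E_u\ip{\ell^t_u}{p^t_u-y_u}+\eps/3 .
\]
Apply Lemma~\ref{lem:bandit} with $B=4r^2$ to each learner, and average over $c\sim y_u$. Its bound equals $\eps T+8kr^2/\eps=2\eps T$. Therefore $\E F(p^\tau)\ge F(y)-2\eps-\eps/3$. The output is a rounding of $p^\tau$, which by~\eqref{eq:round} loses at most $\eps/4$.
\end{proof}

The following lemma is proved in Appendix~\ref{app:impl}.

\begin{lemma}\label{lem:fast}
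After a common preprocessing of time $2^{O(\log k\,\log T)}$, each learner can be initialized in time $O(k)$ and run in expected amortized time $O(1)$ per round. This adds at most $2\eps$ to the error in Proposition~\ref{prop:extend}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rcsp}]
Suppose first that $n\ge r^3/\eps$. Run Algorithm~\ref{alg:seed} and then Algorithm~\ref{alg:extend}. By Propositions~\ref{prop:seed} and~\ref{prop:extend} and Lemma~\ref{lem:fast}, the error is $O(\eps)$ and the number of queries is as claimed. A round of Algorithm~\ref{alg:extend} spends time $O(n)$ on the learners and the random order, and time $O(r)$ on each query. Over all rounds this is $O(nT)=O(nkr^2/\eps^2)$. Everything else, including the evaluations of $y$, takes time $2^{O(r^2\log^2k/\eps^2)}$.

If $r^2/\eps\le n<r^3/\eps$, run Algorithm~\ref{alg:seed}, compute every $y_u$, and round using~\eqref{eq:round}. If $n<r^2/\eps$, apply Lemma~\ref{lem:select} to all $k^n$ assignments, where $\omega$ is a random tuple of variables. In both cases the error is $O(\eps)$, and the costs are covered by the additive terms.
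\end{proof}

\section{Conclusion}

Both algorithms suit parallel execution. The guesses can be tried independently, and the groups within a round of Algorithm~\ref{alg:extend} can be processed simultaneously. The number of rounds is $O(kr^2/\eps^2)$, independent of $n$, while the parallel variant in~\cite{Y14} uses $O(\log n/\eps)$ supersteps. Algorithm~\ref{alg:cc} chooses all its queries in advance. It can therefore also run in one pass over a stream of the entries of $M$, keeping $O(n/\eps^2)+\poly(1/\eps)$ of them.

Two questions remain. Our upper and lower bounds on the additive term of the query complexity differ by a factor of $\poly(k,r,1/\eps)$. Also, Algorithm~\ref{alg:extend} chooses the labels in its queries adaptively, and we do not know how much adaptivity the bound $O(nkr/\eps^2)$ requires.

\appendix

\section{Lower bounds}\label{sec:lower}

All instances in this section vanish on tuples with a repeated variable, and all have $n\ge r^2$. We write $\kappa\ge1-\binom r2/n\ge1/2$ for the fraction of tuples in $V^r$ with no repetition.

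\subsection{Queries}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We adapt the change of measure used for bandits in~\cite{ACFS02}. Let $\gamma=16\eps\le1/4$. Draw $x^*\in[k]^V$ uniformly, and call the literals $(u,x^*_u)$ \emph{planted}. For each set of $r$ literals on distinct variables, let the entry of $A$ be an independent bit with mean $\frac12+\frac{\gamma i}r$, where $i$ is the number of planted literals in the set.

Put $m=kr^2/(200\gamma^2)$. Suppose that an algorithm makes at most $Q=nm/(8r)=\Theta(nkr/\eps^2)$ queries in expectation on every instance. We may assume that it never queries the same set twice. Let $\hat x$ be its output and let $N_u$ be the number of its queries that involve $u$. We show that its error exceeds $\eps$.

Fix $u$, the planted labels of the other variables, and the coins of the algorithm. Cut off the run just before $N_u$ would exceed $m$. Let $P_a$ be the distribution of the resulting transcript when $x^*_u=a$. Let $P_0$ be its distribution when no literal of $u$ is planted. These two settings differ only on entries containing $(u,a)$. There the means lie in $[1/2,3/4]$ and differ by $\gamma/r$. By the chain rule for relative entropy,
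\[
\mathrm{KL}(P_0\,\|\,P_a)\le\frac{16\gamma^2}{3r^2}\,\E_{P_0}[\text{number of queries containing }(u,a)] .
\]
The expectations on the right sum over $a$ to at most $m$. Let $E_a$ be the event that the run is not cut off and $\hat x_u=a$. These events are disjoint. By the inequalities of Pinsker and Jensen,
\[
\frac1k\sum_aP_a(E_a)\le\frac1k+\sqrt{\frac{8\gamma^2m}{3r^2k}}\le\frac12+\frac18 .
\]
Removing the conditioning gives $\Pr[\hat x_u=x^*_u]\le5/8+\E N_u/m$. Let $\mathrm{agr}(x)$ be the fraction of variables on which $x$ agrees with $x^*$. Since $\sum_u\E N_u\le rQ=nm/8$, we get $\E[\mathrm{agr}(\hat x)]\le3/4$.

Given $x^*$, for each $x$ the number $\val(x)/\kappa$ is an average of $\binom nr\ge\binom n2$ independent bits. Its mean is $\frac12+\gamma\,\mathrm{agr}(x)$. Let $\xi$ be the largest absolute deviation from this mean over all $x$. By Hoeffding's lemma,
\[
\E\xi\le\sqrt{\frac{\ln(2k^n)}{n(n-1)}}\le\sqrt{\frac{2\ln k}n}\le\frac\eps2 .
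\]
Hence $\E[\val(x^*)-\val(\hat x)]\ge\kappa(\gamma/4-2\E\xi)\ge3\eps/2$. This proves the bound $\Omega(nkr/\eps^2)$.

For the bound $\Omega(k^r)$, let an entry on distinct variables be $1$ if all its literals are planted, and $0$ otherwise. Then $\OPT=\kappa$. Suppose an algorithm makes $Q'$ queries in expectation on the all-zero instance. With probability at least $1-Q'/k^r$ it sees only zeros on the planted instance, and then it gives the same output as on the all-zero instance. That output is independent of $x^*$, so its expected value is at most $k^{-r}\le1/4$. Error $\eps$ therefore requires $Q'/k^r\ge1/4-\eps$.
\end{proof}

\subsection{Running time}

Randomized Gap-ETH~\cite{D16,MR17} concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some constant gap, randomized algorithms need time $2^{\Omega(N)}$ to distinguish satisfiable formulas from those that are far from satisfiable. The linear-size reductions of~\cite{PY91} give the following consequence, which is all we use. There are constants $d$, $\beta<1$ and $\delta>0$ such that no randomized algorithm solves the following problem in time $2^{\delta N}$. Given a graph $H$ with $N$ vertices and maximum degree at most $d$, and an integer $K\in[N/4,dN]$, decide whether the maximum cut of $H$ is at least $K$ or at most $\beta K$.

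The reduction packs bits into labels, as in birthday repetition~\cite{AIM14}. It spreads the objective by a random embedding of $\ell_2$ into $\ell_1$, a device used for hardness of lattice problems in~\cite{RR06}. We also need Finner's inequality~\cite{F92}: if $f_1,f_2,\dots$ are finitely many nonnegative functions of independent random variables, and each variable affects at most $D\ge1$ of them, then $\E\prod_if_i\le\prod_i(\E f_i^D)^{1/D}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $b=\lfloor\log_2k\rfloor$ and $m=rb$. Suppose that $N$ is large and $m\le c_0\sqrt N$. We will fix constants $C$, $\tau$, $L$ and $c_0\le1$, in this order, depending only on $d$ and $\beta$.

\paragraph{The instance.}
Let $R$ be the least multiple of $b$ that is at least $CN$. We use a bit $z_s\in\{\pm1\}$ for each vertex $s$ of $H$, and further bits $x_1,\dots,x_R\in\{\pm1\}$. Split each of the two families into blocks of $b$ bits, padding the last block of $z$ with unused bits. Each block is a variable, and its label determines its bits through a fixed surjection $[k]\to\{\pm1\}^b$. The number $n$ of variables satisfies $N\le nb\le(C+3)N$. In particular $n\ge m^2/b\ge r^2$.

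Orient the edges of $H$, and draw independent uniform signs $\chi_{i,e}$ for $i\in[R]$ and edges $e$. For a set $U$ of $r$ variables, write $i\in U$ or $s\in U$ if the corresponding bit belongs to a variable of $U$. Define
\[
Y_U(x,z)=\frac1m\sum_{i\in U}\ \sum_{e=(s,t)}x_i\,\chi_{i,e}\big(z_s\mathbf 1[s\in U]-z_t\mathbf 1[t\in U]\big).
\]
Let $\bar Y_U$ be $Y_U$ truncated to $[-L,L]$. The payoff on $U$ is $\frac12+\bar Y_U/(2L)$. It depends only on the labels of $U$ and can be computed in time $\poly(N)$.

A uniformly random $U$ contains two given variables with probability $q=\frac{r(r-1)}{n(n-1)}$. Put
\[
S(x,z)=\sum_ix_i\sum_{e=(s,t)}\chi_{i,e}(z_s-z_t),\qquad\rho_U=Y_U-\bar Y_U,\qquad\Delta(x,z)=\E_U\,\rho_U .
\]
Then
\begin{equation}\label{eq:hardval}
\val(x,z)=\frac\kappa2+\frac\kappa{2L}\Big(\frac qmS(x,z)-\Delta(x,z)\Big).
\end{equation}

\paragraph{The main term.}
Let $h(j)$ be the expected absolute value of a sum of $j$ random signs. It is nondecreasing and asymptotic to $\sqrt{2j/\pi}$. So $h(K)-h(\lfloor\beta K\rfloor)=\Theta(\sqrt N)$. Put
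\[
\Gamma=\frac{2qR}m\big(h(K)-h(\lfloor\beta K\rfloor)\big).
\]
For fixed $z$, the variable $S^*(z)=\max_xS(x,z)=\sum_i|\sum_e\chi_{i,e}(z_s-z_t)|$ has mean $2R\,h(\mathrm{cut}(z))$. It depends on at most $RdN$ signs, and flipping one changes it by at most $4$. The bounded differences inequality and a union bound over $z$ give
\[
\E\max_z\big|S^*(z)-2R\,h(\mathrm{cut}(z))\big|=O(N\sqrt{dR})=O\big(\sqrt{d/C}\cdot R\sqrt N\big).
\]
Choose $C$ so large that $q/m$ times this quantity is at most $\Gamma/100$. With $C$ fixed, $q=\Theta(m^2/N^2)$. Both $\Gamma$ and $\sqrt{qnb}$ are then $\Theta(m/\sqrt N)$.

\paragraph{The truncation.}
Fix $(x,z)$ and $U$. Then $Y_U$ is a linear combination of independent signs. Its squared coefficients sum to at most $m^{-2}\cdot m\cdot2dm=2d$. So $\Pr[|Y_U|>y]\le2e^{-y^2/(4d)}$. Hence for every $\tau>0$ there is $L=L(\tau,d)$ with $\E\cosh\rho_U\le1+\tau^2$. Since $\rho_U$ is symmetric, for $|\lambda|\le1$ we get
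\[
\E e^{\lambda\rho_U}=\E\cosh(\lambda\rho_U)\le1+\lambda^2\,\E[\cosh\rho_U-1]\le e^{\lambda^2\tau^2}.
\]
The sign $\chi_{i,e}$ affects $\rho_U$ only if $U$ contains the variable of $i$ and the variable of an endpoint of $e$. This holds for at most $D=2q\binom nr=2\binom{n-2}{r-2}$ sets $U$. Finner's inequality with $f_U=e^{\lambda\rho_U/D}$ gives
\[
\E\exp\Big(\frac{\lambda\Delta(x,z)}{2q}\Big)\le\exp\Big(\frac{\lambda^2\tau^2}{2q}\Big).
\]
Sum over both signs of $\lambda$ and over the at most $2^{nb}$ pairs $(x,z)$. By Jensen's inequality, for $0<\lambda\le1$,
\[
\E\max_{x,z}|\Delta(x,z)|\le\frac{4qnb}\lambda+\lambda\tau^2 .
\]
For $\lambda=\sqrt{qnb}/\tau$ the right side is $5\tau\sqrt{qnb}$. Choose $\tau$ so that this is at most $\Gamma/100$, which also fixes $L$. Then choose $c_0$ so small that $\lambda\le1$.

\paragraph{Conclusion of the proof.}
Let $K^*$ be the maximum cut of $H$. By the two estimates and Markov's inequality, with probability at least $0.9$ the maximum of the bracket in~\eqref{eq:hardval} is within $\Gamma/5$ of $\frac{2qR}mh(K^*)$. On this event, the values of $\OPT$ in the two cases lie on opposite sides of a computable interval of length $\frac\kappa{2L}\cdot\frac35\Gamma=\Omega(m/\sqrt N)$.

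An algorithm with error $\eps$ finds an assignment within $10\eps$ of $\OPT$ with probability at least $0.9$. We can estimate its value by sampling in time $\poly(N)$. So there is a constant $c_1>0$ such that error $\eps\le c_1m/\sqrt N$ suffices to decide the cut problem with probability at least $3/4$.

Let $\eps_0=c_0c_1/2$. Fix any two of $r$, $k$ and $\eps\le\eps_0$. For large $N$ choose the third so that
\[
\sqrt N/c_1\le m/\eps\le2\sqrt N/c_1 .
\]
This is possible because increasing $r$, $b$ or $1/\eps$ by one at most doubles $m/\eps$. Then $\eps\le c_1m/\sqrt N$ and $m\le c_0\sqrt N$, as required. Moreover $r^2\log_2^2k/\eps^2\le16N/c_1^2$ and $\poly(n,k,r,1/\eps)=2^{o(N)}$. If $c$ is small enough, an algorithm as in the statement would decide the cut problem in time $2^{\delta N}$, a contradiction.
\end{proof}

\section{Omitted proofs}\label{app:impl}

We use a word RAM that can draw a uniform integer from a given range in constant time. A word can hold an integer of size $\poly(n,k,r,1/\eps)$ or an address of the memory in use. We round input entries to multiples of $\eps$ when reading them, which adds $O(\eps)$ to the error.

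\subsection{Proof of Lemma~\ref{lem:fast}}

\begin{proof}
We first make the weights integral. Let $\xi=\nu/T$. After each of Steps~2 and~3, round the changed weight up to a multiple of $\xi$. If it exceeds $1/\eps=T^2\xi$, replace it by $1/\eps$. In units of $\xi$, every weight is then an integer in $[1,T^2]$. All arithmetic, including the upkeep of $\Phi$ and $W$, is exact and takes constant time.

We check the proof of Lemma~\ref{lem:bandit}. Step~2 still does not increase a weight, so $\Phi'\le\Phi$ and $W'\le W$. Rounding adds at most $2\xi$ to $\Phi$ per round, so $\E\Phi\le k\nu+2T\xi\le2k\nu$. Rounding up can only decrease $1/v_c$, and the cap increases it by at most $\eps$ per round. The regret bound becomes $1/\nu+4BTk\nu+\eps T=4\eps T$ in place of $2\eps T$.

It remains to draw a label with probability proportional to $v_a^\alpha$ for $\alpha\in\{1,2\}$. We use buckets and table lookup, following~\cite{HMM93,MVN03}. Bucket $i$ holds the labels whose integer weight lies in $[2^i,2^{i+1})$. There are $J=O(\log T)$ buckets. Each is a resizable array, created when first used, so a label moves between buckets in amortized constant time. Let $n_i$ be the size of bucket $i$. Choose a bucket with probability proportional to $n_i2^{\alpha i}$, and choose a uniform label $a$ in it. Accept $a$ with probability $(v_a/2^{i+1})^\alpha\ge1/4$, and otherwise repeat.

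The vector $(n_i)_i$ takes at most $(k+1)^J$ values. For each value and each $\alpha$, precompute an alias table for the choice of the bucket. Also tabulate the bucket of every integer in $[1,T^2]$. This takes time $2^{O(\log k\log T)}$ and is shared by all learners. Each learner maintains its vector as an integer in base $k+1$. A draw then takes constant expected time.
\end{proof}

\subsection{Finite precision in Algorithms~\ref{alg:cc} and~\ref{alg:seed}}

Put $\zeta=\eps^2/r$, with $r=2$ for Algorithm~\ref{alg:cc}. Wherever an algorithm uses $p^t_u$, let it use a deterministically computed distribution $\tilde p^t_u$ with $\|\tilde p^t_u-p^t_u\|_1\le\zeta$. Its entries are multiples of one fixed inverse polynomial in $k,r,1/\eps$. The vectors $g^t_u$ are computed exactly from these distributions, and $p^t_u$ still denotes the exact function of the earlier vectors.

The errors do not accumulate. Lemma~\ref{lem:cubic} and inequality~\eqref{eq:hedge} hold for $p^t$ however the vectors $g^t_u$ were produced. Identity~\eqref{eq:cc-id} and Lemmas~\ref{lem:identity} and~\ref{lem:variance} hold for $\tilde p^t$. The moment bounds in Lemma~\ref{lem:cc-key} do not depend on the distribution of $b_t$. Passing between $p^t$ and $\tilde p^t$ changes $\ip{p^t_u}{g^t_u}$ by at most $\zeta\|g^t_u\|_\infty\le\eps$. In Algorithm~\ref{alg:seed} it changes $\eta\Var_{p^t_u}(g^t_u)$ by at most $3\eta r^2\zeta\le\eps$. So the error grows by $O(\eps)$.

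Finally, the number $\lambda$ defining $P(\theta)$ lies in $[\max_a\theta_a-1,\max_a\theta_a]$. Since $k\le1/\eps$ in Algorithm~\ref{alg:cc}, bisection finds $P(\theta)$ to accuracy $\zeta$ in time $O(k\log(1/\eps))$, as used in the proof of Theorem~\ref{thm:cc}.

\end{document}
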